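# The geometry of tensor networks with cycles: a sharp extension of the hierarchical Tucker manifold theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Uschmajew and Vandereycken proved that cores of full multilinear rank on a binary tree, taken modulo changes of bases, parametrize an embedded submanifold of the tensor space. We extend this theorem to connected graphs with cycles. The edges at each vertex are grouped into *gates*, and each core is required to have full rank with respect to each of its gates. A *corner* of a cycle is a vertex at which both edges of the cycle lie in the same gate. If every cycle has at least four corners, the theorem holds for all dimensions and all such cores, and the manifold is open in the closure of the set of all tensors of the format. If every cycle has at least three corners, the quotient is injectively immersed, and an open dense part of it is embedded. Both thresholds are optimal. A cycle with at most two corners destroys uniqueness for suitable dimensions, and there is an example with three corners whose immersion is not an embedding. Applications include butterfly networks of invertible matrices and tensor rings with only three injective cores.

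**Keywords** Tensor networks · hierarchical Tucker · quotient manifolds · gauge freedom · tensor rings

**Mathematics Subject Classification** 15A69 · 57R40 · 05C38

## 1 Introduction

A tensor network represents a tensor of high order as a contraction of small tensors, the *cores*, along the edges of a graph. Optimization and time integration in such a format depend on three properties: the cores should be unique up to changes of bases, the parametrization should have no further infinitesimal redundancy, and the cores should depend continuously on the tensor.

For the hierarchical Tucker (HT) format, Uschmajew and Vandereycken [13, Theorem 4.11] established all three under a hypothesis that is checked core by core, namely full multilinear rank. The tensors of fixed HT rank form an embedded submanifold, diffeomorphic to the quotient of the parameter space by a Lie group. We ask on which graphs a core-by-core rank hypothesis has the same consequence.

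### 1.1 Networks on trees

The tensor train case is treated in [7, 8], and general dimension trees and Banach spaces in [5]. The arguments use that each edge of a tree disconnects it, so that the subspace carried by the edge is visible in an unfolding of the tensor. This fails for an edge on a cycle. Moreover, the set of tensors represented on a graph with cycles need not be closed [1, 9].

### 1.2 Networks with cycles

The closest uniqueness result is due to Molnar, Garre-Rubio, Pérez-García, Schuch and Cirac [11]. It covers networks on simple graphs in which every core is injective as a map from all its bond modes to its spatial mode. Their Theorem 4 covers other networks under two hypotheses on regions of the graph:

- around every edge, the network can be blocked into three injective regions;
- for every vertex, there are two injective regions with injective complements that differ in that vertex only.

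If all bond dimensions equal $k$, the second hypothesis fails at each vertex of odd degree with mode size less than $k$. Indeed, the two unfolding ranks would differ by a factor of at least $k$. In particular, it fails at the inner nodes of degree three of an HT tree with $k\ge2$.

Gao, Peng and Yuan [6] obtain a quotient manifold and an immersed submanifold for tensor rings in which all cores are injective. Páez Velasco [12] constructs Riemannian quotients for shallow circuits and several isometric formats, with uniqueness on open dense sets. Dimensions of tensor network varieties are studied in [2].

### 1.3 Contributions

We group the edges at each vertex into gates and require full rank of the core with respect to each gate. Singleton gates give the hypothesis of [13], and one gate per vertex gives injective cores. Let $\kappa$ be the least number of corners on a cycle, with $\kappa=\infty$ for a tree. We prove the following.

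- If $\kappa\ge4$, the full-rank cores modulo changes of bases parametrize an embedded submanifold, for all dimensions for which such cores exist. This manifold is open in the closure of the set of all tensors of the format (Theorem 4.4).
- If $\kappa=3$, the quotient is an injectively immersed manifold, and an open dense part of it is embedded. All of it is embedded under an additional convexity condition on the graph (Theorems 4.2 and 4.4), but not in general (Proposition 5.2).
- If $\kappa\le2$, uniqueness fails for all equal bond dimensions $k\ge2$ and large mode sizes (Proposition 5.1).

Thus $\kappa\ge3$ is necessary and sufficient for the full-rank decomposition to be essentially unique in all dimensions. The results apply to vertices without a spatial mode. We do not determine exactly which graphs with $\kappa=3$ give an embedding.

From [11] we take the idea of recognizing the matrices inserted on an edge as an algebra and applying the Skolem–Noether theorem. Our additions are the construction of suitable regions from local rank conditions, an induction that opens one edge at a time, and infinitesimal and limiting versions of the algebra argument. Gates are borrowed from the theory of train tracks [3]. A unique-path condition like that of Section 6.2 occurs in [10], for the different problem of the existence of unitary circuit decompositions.

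## 2 Preliminaries

Let $\Gamma=(V,E)$ be a finite connected graph without loops and with at least one edge. Parallel edges are allowed, and two of them form a cycle. The set of edges at $v$ is $E_v$.

A *format* consists of positive integers $k_e$ and $n_v$. Put $B_e=\mathbb R^{k_e}$ and $P_v=\mathbb R^{n_v}$, where $n_v=1$ means that $v$ has no spatial mode. For $F\subseteq E$ and $Q\subseteq V$, let $B_F$ and $P_Q$ be the corresponding tensor products, and let $k_F=\dim B_F$. A network is a tuple of cores
$$x=(A_v)\in M=\prod_{v\in V}P_v\otimes B_{E_v}.$$
Contracting all edges gives the tensor $\mathbf X=f(x)\in P_V$.

Let $Q\subseteq V$ have complement $Q^c$, and let $\partial Q$ be the set of edges between $Q$ and $Q^c$. Contracting the cores in $Q$ gives a matrix $U_Q=U_Q(x)\colon B_{\partial Q}\to P_Q$. The unfolding of $\mathbf X$ with row modes $Q$ is
$$X^{(Q)}=U_QU_{Q^c}^{\mathsf T}.\tag{2.1}$$
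We call $Q$ *injective* if $U_Q$ is. Operators on $P_Q$ act on $P_V$ as the identity in the other modes, and
$$\operatorname{End}(P_Q)\,\mathbf X=P_Q\otimes\operatorname{span}X^{(Q^c)}.\tag{2.2}$$
A set $F\subseteq E_v$ is *free* at $v$ if the unfolding of $A_v$ with column modes $F$ has rank $k_F$.

To *open* an edge $e$ means to leave it uncontracted and to append a copy of $B_e$ to the spatial mode of each endpoint. This gives a network on $\Gamma-e$ with the same cores. All notions above apply to it, even if $\Gamma-e$ is disconnected.

**Lemma 2.1**

1. *Subsets of free sets are free.*
2. *If $Q$ is injective and $v\in Q$, then $E_v\cap\partial Q$ is free at $v$.*
3. *If $Q$ is injective, $v\notin Q$, and the edges at $v$ not ending in $Q$ form a free set, then $Q\cup\{v\}$ is injective.*
4. *An injective set remains injective when an edge is opened.*

*Proof* In (1) and (2), a kernel vector of the smaller map, tensored with any nonzero vector in the remaining modes, is a kernel vector of the larger map. In (3), $U_{Q\cup\{v\}}$ is the composition of the injective unfolding of $A_v$ with $U_Q$, each tensored with an identity. For (4), an edge in $\partial Q$ is handled as in (1). For an edge inside $Q$, the old matrix is the new one followed by a contraction. Other edges do not affect $U_Q$. □

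Orient the edges arbitrarily. The group $G=\prod_e\mathrm{GL}_{k_e}$ acts on $M$ from the right: $xg$ arises by composing the mode $e$ of the tail core with $g_e$, and that of the head core with $g_e^{-\mathsf T}$. Then $f(xg)=f(x)$.

If all $g_e$ are scalar, the cores are multiplied by numbers $d_v$ with $\prod_v d_v=1$. Solving along a spanning tree shows that every such tuple $(d_v)$ occurs. The scalar elements with all $d_v=1$ form a closed central subgroup $Z$ of dimension $|E|-|V|+1$. We set $\mathcal G=G/Z$.

## 3 The decomposition with gates

### 3.1 The format

**Definition 3.1** A *gate structure* on $\Gamma$ is a partition of each $E_v$ into nonempty sets, the *gates* at $v$. The *parameter space* is
$$\mathcal M=\{x\in M:\text{ every gate is free at its vertex}\}.$$
A *corner* of a cycle is a vertex at which the two edges of the cycle belong to the same gate. The least number of corners of a cycle is denoted by $\kappa$.

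The set $\mathcal M$ is $\mathcal G$-invariant and Zariski open. It is nonempty, and hence dense, exactly when $k_\gamma^2\le n_vk_{E_v}$ for every gate $\gamma$ at every vertex $v$. All cores of a point of $\mathcal M$ are nonzero.

A walk is *straight* if it enters and leaves each interior vertex through different gates.

**Lemma 3.2** *If $\kappa\ge3$, then no straight walk visits a vertex twice, and two vertices are joined by at most one straight walk.*

*Proof* A straight walk cannot immediately return along the same edge. Hence a shortest closed subwalk of positive length would be a cycle with at most one corner. So straight walks are paths. Given two distinct straight paths with the same ends, follow the first from the vertex where they diverge until it meets the second again. The two subpaths form a cycle with at most two corners. □

### 3.2 From local to global ranks

Call $C\subseteq V$ *convex* if it contains every straight path whose ends lie in $C$. Singletons and intersections of convex sets are convex.

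**Proposition 3.3** *Assume that no straight walk visits a vertex twice. If $x\in\mathcal M$ and $C$ is convex, then $C^c$ is injective.*

*Proof* We use induction on the size of $Q=C^c$, the empty case being trivial. An *exit* from $v\in Q$ is a straight walk starting at $v$ whose last vertex, and no other, lies in $C$. All exits from $v$ start in the same gate. Otherwise two of them would combine to a straight path from $C$ to $C$ through $v$.

Some $v\in Q$ has no exit of length at least two. If not, choose such an exit for every $v$, and let $v'\in Q$ be its second vertex. Its remainder is an exit from $v'$, so it starts in the same gate as the exit chosen for $v'$. Thus $v,v',v'',\dots$ is an infinite straight walk, which is impossible.

For this $v$, the set $C\cup\{v\}$ is convex. Indeed, a violating path contains a subpath of length at least two with ends in $C\cup\{v\}$ and interior outside it. The ends cannot both lie in $C$, so this subpath would be an exit from $v$.

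By induction, $Q\setminus\{v\}$ is injective. The edges from $v$ to $C$ are exits, so they lie in one gate and form a free set. Now apply Lemma 2.1(3). □

For $e\in E_u$, the *cone* $D(u,e)$ is the set of terminal vertices of straight walks that start at $u$ with the edge $e$.

**Lemma 3.4** *Let $\kappa\ge3$.*

1. *The cones $D(u,e)$, $e\in E_u$, are pairwise disjoint and do not contain $u$.*
2. *The complement of a cone is convex.*
3. *If $\kappa\ge4$, every cone is convex.*

*Proof* Statement (1) follows from Lemma 3.2.

For (2), let a straight path with both ends outside $D=D(u,e)$ enter $D$ along an edge $a$, from $p\notin D$ to $q\in D$. Let $\omega$ be the straight walk from $u$ to $q$ that starts with $e$. The last edge of $\omega$ lies in the same gate at $q$ as $a$, since otherwise $\omega$ could be continued to $p$. Therefore $\omega$ followed by the remainder of the path is straight. The end of the path then belongs to $D$, a contradiction.

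For (3), suppose that a straight path of length at least two has its ends $p,q$ in $D$ and its interior outside $D$. By Lemma 3.2, the straight walks from $u$ to $p$ and to $q$ agree up to some $w\in D$ and are disjoint afterwards. Their final segments lie in $D$. Together with the given path they form a cycle whose corners are among $w,p,q$. Hence $\kappa\le3$. □

**Definition 3.5** In a network, possibly with opened edges, a triple $(R,J,K)$ of pairwise disjoint vertex sets *separates* the edge $e$ if

- $R$, $R^c$, $J$ and $K$ are injective;
- $e$ joins $R$ to $J$, and every other edge of $\partial R$ ends in $K$.

**Proposition 3.6** *Let $\kappa\ge3$. There are an enumeration $e_1,\dots,e_m$ of $E$ and triples $(R_i,J_i,K_i)$, with each $J_i$ a cone, that have the following property. For every format and every $x\in\mathcal M$, the $i$-th triple separates $e_i$ once $e_1,\dots,e_{i-1}$ have been opened.*

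*Proof* Among the edges not yet enumerated, take a straight walk of maximal length. Let $e_i$ be its last edge and $u$ its last vertex. By maximality, all remaining edges at $u$ lie in one gate. Let $R_i=\{u\}$ and $J_i=D(u,e_i)$, and let $K_i$ be the union of the cones $D(u,e)$ over the other remaining edges $e$ at $u$. All cones are taken in the original graph.

These sets are disjoint by Lemma 3.4(1). The sets $R_i^c$, $J_i$ and $K_i$ have convex complements. They are injective by Proposition 3.3, and stay so by Lemma 2.1(4). Finally, $R_i$ is injective in the opened network because its remaining edges form a free set. □

We fix these data and write $f_i$ for the contraction with $e_1,\dots,e_i$ opened. Thus
$$f_0=f,\qquad f_m(x)=\bigotimes_{v\in V}A_v.$$
The map $f_i$ is invariant under changes of bases on the edges $e_j$ with $j>i$, and under scalar changes on all edges.

### 3.3 The non-uniqueness of the decomposition

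We first set up one step of the induction. Let $(R,J,K)$ separate $e$ in a network $x$ with tensor $\mathbf X$, and put $k=k_e$. We may assume that $e$ points away from $R$, since reversing it only replaces $g_e$ by $g_e^{-\mathsf T}$. Abbreviate $U=U_R$ and $U'=U_{R^c}$.

For $h\in\mathbb R^{k\times k}$, inserting $h$ on $e$ gives the tensor $f(x;h)$ with
$$f(x;h)^{(R)}=U(h\otimes I)U'^{\mathsf T}.$$
The map $h\mapsto f(x;h)$ is injective. Opening $e$ produces the array of the tensors $f(x;E_{ij})$, where the $E_{ij}$ are the matrix units. A change of basis $g$ on $e$ gives $f(xg;h)=f(x;ghg^{-1})$.

With $\dagger$ denoting the Moore–Penrose inverse, define
$$\lambda_x(h)=U(h\otimes I)U^\dagger=f(x;h)^{(R)}\,(X^{(R)})^\dagger.\tag{3.1}$$
The map $\lambda_x$ is linear, injective and multiplicative, and $\lambda_x(h)\mathbf X=f(x;h)$. These facts use only the injectivity of $R$ and $R^c$.

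The next lemma is a variant of an argument in [11, Lemma 1]. Here the three sets need not cover $V$.

**Lemma 3.7** *If $(R,J,K)$ separates $e$, then*
$$\operatorname{End}(P_R)\mathbf X\cap\operatorname{End}(P_J)\mathbf X=\{f(x;h):h\in\mathbb R^{k\times k}\}.$$

*Proof* The tensor $f(x;h)$ is obtained from $\mathbf X$ by $\lambda_x(h)$, and also by the operator $U_J(h^{\mathsf T}\otimes I)U_J^\dagger$ on $P_J$. This gives one inclusion.

Conversely, let $\mathbf Y=N\mathbf X=Q\mathbf X$, where $N$ acts on $P_R$ and $Q$ acts on $P_J$. The row and column spaces of $Y^{(R)}$ are contained in those of $X^{(R)}$. Hence $Y^{(R)}=USU'^{\mathsf T}$ for some $S\in\operatorname{End}(B_{\partial R})$.

Let $b\in\operatorname{End}(B_{\partial R\setminus\{e\}})$. Since these edges belong to $\partial K$, we can define
$$N_b=U(I\otimes b)U^\dagger\ \text{ on }P_R,\qquad Q_b=U_K(b^{\mathsf T}\otimes I)U_K^\dagger\ \text{ on }P_K.$$
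Then $Q_bU'=U'(I\otimes b^{\mathsf T})$, and so $Q_b\mathbf X=N_b\mathbf X$. Both operators commute with $Q$, because $J$ is disjoint from $R$ and $K$. Therefore $Q_b\mathbf Y=N_b\mathbf Y$, that is,
$$US(I\otimes b)U'^{\mathsf T}=U(I\otimes b)SU'^{\mathsf T}.$$
Thus $S$ commutes with every $I\otimes b$ and has the form $h\otimes I$. □

**Proposition 3.8** *Let $\kappa\ge3$. Then $\mathcal G$ acts freely on $\mathcal M$, and two points of $\mathcal M$ represent the same tensor if and only if they lie in the same orbit.*

*Proof* Suppose that $x,y\in\mathcal M$ satisfy $f_{i-1}(x)=f_{i-1}(y)$, and work in the opened network with $e=e_i$. By Lemma 3.7 and (3.1), the maps $\lambda_x$ and $\lambda_y$ have the same image. So $\lambda_y^{-1}\lambda_x$ is an automorphism of $\mathbb R^{k\times k}$. By the Skolem–Noether theorem it has the form $h\mapsto ghg^{-1}$. It follows that $f(x;h)=f(yg;h)$ for all $h$, which says $f_i(x)=f_i(yg)$.

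Starting from $f(x)=f(y)$, after $m$ steps the tensor products of the cores agree. The cores then differ by scalars with product one, and this is a further change of bases. The converse implication is clear.

Now let $xg=x$, and assume that $g_{e_1},\dots,g_{e_{i-1}}$ are scalar. In the network of step $i$ we get $f(x;h)=f(x;g_{e_i}hg_{e_i}^{-1})$ for all $h$. Hence $g_{e_i}$ is scalar too. Since the cores are nonzero, $g\in Z$. □

## 4 The smooth manifold

Throughout this section $\kappa\ge3$ and $\mathcal M\neq\emptyset$. Let $\pi\colon\mathcal M\to\mathcal M/\mathcal G$ be the quotient map, and define $\widehat\phi$ by $\widehat\phi\circ\pi=f|_{\mathcal M}$.

### 4.1 Smooth quotient manifold

**Lemma 4.1** *For $x\in\mathcal M$, the kernel of $\mathrm Df(x)$ is the tangent space of the orbit $x\mathcal G$.*

*Proof* The tangent space lies in the kernel by invariance. Conversely, suppose that $\mathrm Df_{i-1}(x)[\xi]=0$. We show that $\mathrm Df_i(x)[\xi-\eta]=0$ for some $\eta$ tangent to the orbit.

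Work in the network of step $i$. Put $x_s=x+s\xi$, with tensor $\mathbf X_s$, and denote derivatives at $s=0$ by a dot. For small $s$ the triple still separates $e=e_i$. The first paragraph of the proof of Lemma 3.7 gives
$$f(x_s;h)=\lambda_s(h)\mathbf X_s=Q_s\mathbf X_s,$$
where $\lambda_s=\lambda_{x_s}$ and the operator $Q_s$ on $P_J$ depend smoothly on $s$. As $\dot{\mathbf X}=0$, the derivative of $f(x_s;h)$ equals $\dot\lambda(h)\mathbf X=\dot Q\mathbf X$. By Lemma 3.7, it equals $f(x;\Delta h)$ for a linear map $\Delta$ of $\mathbb R^{k\times k}$. Cancelling $U'^{\mathsf T}$ gives
$$\dot\lambda(h)U=U(\Delta h\otimes I).$$
Differentiating $f(x_s;hh')=\lambda_s(h)f(x_s;h')$ now yields
$$\Delta(hh')=(\Delta h)h'+h\,\Delta h'.$$
Every derivation of a full matrix algebra is inner, so $\Delta h=zh-hz$ for some $z$. The velocity $\eta$ of the change of basis $\exp(sz)$ on $e$ produces the same derivative of $f(\,\cdot\,;h)$ for every $h$. Hence $\mathrm Df_i(x)[\xi-\eta]=0$.

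After $m$ steps we are left with a vector in the kernel of the derivative of $\bigotimes_vA_v$. Such a vector has the form $(c_vA_v)$ with $\sum_vc_v=0$, and so is tangent to the orbit. □

**Theorem 4.2** *The space $\mathcal M/\mathcal G$ is a smooth manifold of dimension*
$$\sum_{v\in V}n_vk_{E_v}-\sum_{e\in E}k_e^2+|E|-|V|+1.\tag{4.1}$$
*The map $\pi$ is a principal $\mathcal G$-bundle, and $\widehat\phi$ is an injective immersion.*

*Proof* Given $x\in\mathcal M$, take the affine subspace through $x$ complementary to $\ker\mathrm Df(x)$. Let $\Sigma$ be a neighborhood of $x$ in it, so small that $\Sigma\subseteq\mathcal M$ and $f|_\Sigma$ is an injective immersion.

The map $\Sigma\times\mathcal G\to\mathcal M$, $(y,g)\mapsto yg$, is injective by Proposition 3.8. Orbit maps of a free action are immersions, so by Lemma 4.1 this map is also a local diffeomorphism. It is therefore a diffeomorphism onto an open invariant set.

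These maps are bundle charts. They give the quotient a smooth atlas in which $\widehat\phi$ is represented by the immersions $f|_\Sigma$. By Proposition 3.8, $\widehat\phi$ is a continuous injection, so the quotient is Hausdorff. It is second countable because $\pi$ is open. Its dimension is $\dim M-\dim G+\dim Z$. □

### 4.2 The embedding

Let $\mathcal M^\circ$ be the set of all $x\in\mathcal M$ with the following property: for each $i$, in the network of step $i$, the matrix $U_{J_i^c}(x)$ has the largest rank that it attains on $M$. This set is $\mathcal G$-invariant, Zariski open and dense.

If all cones are convex, then each $J_i^c$ is injective by Proposition 3.3 and Lemma 2.1(4). In that case $\mathcal M^\circ=\mathcal M$.

In the next lemma, the approximating networks are neither required to be bounded nor to lie in $\mathcal M$.

**Lemma 4.3** *Let $x\in\mathcal M^\circ$ and $y_n\in M$ with $f(y_n)\to f(x)$. Then $y_ng_n\to x$ for suitable $g_n\in G$.*

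*Proof* We show that $f_{i-1}(y_n)\to f_{i-1}(x)$ implies $f_i(y_ng_n)\to f_i(x)$ for suitable changes of basis $g_n$ on $e=e_i$. Work in the network of step $i$, with tensors $\mathbf X_n\to\mathbf X$, and let $n$ be large.

*Step 1: the spaces of insertions converge.* By (2.1) and lower semicontinuity of the rank, $X_n^{(R)}$ has rank $k_{\partial R}$. Thus $R$ and $R^c$ are injective for $y_n$, and $\lambda_n=\lambda_{y_n}$ is defined.

Let $\rho$ be the maximal rank of $U_{J^c}$ on $M$. Since $J$ is injective for $x$, the matrix $X^{(J^c)}$ has rank $\rho$. Consequently $X_n^{(J^c)}$ has rank $\rho$ too, and its column space is that of $U_{J^c}(y_n)$. As $e\in\partial J$, it follows from (2.2) that the $k^2$-dimensional space $W_n=\{f(y_n;h)\}$ satisfies
$$W_n\subseteq\operatorname{End}(P_R)\mathbf X_n\cap\operatorname{End}(P_J)\mathbf X_n.$$

The relevant ranks are constant, so each of the two spaces on the right converges to its counterpart for $\mathbf X$. By Lemma 3.7, every accumulation point of $(W_n)$ in the Grassmannian is contained in $W=\{f(x;h)\}$. It equals $W$ by dimension. Hence $W_n\to W$.

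Choose matrices $h^n_{ab}$ with $f(y_n;h^n_{ab})\to f(x;E_{ab})$ for $1\le a,b\le k$. The pseudo-inverse is continuous on matrices of fixed rank, so (3.1) gives
$$\lambda_n(h^n_{ab})\to\lambda_x(E_{ab}).$$

*Step 2: correction to exact matrix units.* Put $\mu=k_{\partial R}/k$. The matrix $\lambda_n(h)$ is similar to $(h\otimes I_\mu)\oplus0$. In particular, $\operatorname{tr}\lambda_n(h)=\mu\operatorname{tr}h$.

The spectral projector
$$p_n=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}\bigl(zI-\lambda_n(h_{11}^n)\bigr)^{-1}\,\mathrm dz$$
converges to $\lambda_x(E_{11})$. It equals $\lambda_n(q_n)$, where $q_n$ is the corresponding real spectral projector of $h^n_{11}$. Since $\operatorname{tr}q_n\to1$, this projector has rank one, say $q_n=\alpha\beta^{\mathsf T}$.

Suppressing $n$, put $\alpha_a=h^n_{a1}\alpha$ and $\beta_b^{\mathsf T}=\beta^{\mathsf T}h^n_{1b}$. Then
$$\lambda_n(\alpha_a\beta_b^{\mathsf T})=\lambda_n(h^n_{a1})\,p_n\,\lambda_n(h^n_{1b})\to\lambda_x(E_{ab}).$$
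Taking traces shows that the matrix $C_n=(\beta_b^{\mathsf T}\alpha_a)_{b,a}$ tends to $I$. Hence $g_n=[\alpha_1\ \cdots\ \alpha_k]$ is invertible, with $g_n^{-1}=C_n^{-1}[\beta_1\ \cdots\ \beta_k]^{\mathsf T}$. We obtain
$$\lambda_n(g_nE_{ab}g_n^{-1})=\sum_{c=1}^k(C_n^{-1})_{bc}\,\lambda_n(\alpha_a\beta_c^{\mathsf T})\to\lambda_x(E_{ab}).$$
Applying these operators to $\mathbf X_n$ gives $f(y_ng_n;E_{ab})\to f(x;E_{ab})$. This is the asserted convergence of $f_i$.

*Step 3: the cores.* After $m$ such steps, the cores $A_v^n$ of the transformed networks satisfy $\bigotimes_vA_v^n\to\bigotimes_vA_v$. Choose linear functionals $\ell_v$ with $\ell_v(A_v)=1$. Contracting with all of them, and with all but one, gives
$$\prod_v\ell_v(A_v^n)\to1,\qquad A_v^n/\ell_v(A_v^n)\to A_v.$$
A rescaling of the cores with product one therefore makes all of them converge to the $A_v$. □

We can now state the main result.

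**Theorem 4.4** *Let $\kappa\ge3$ and $\mathcal M\ne\emptyset$, and put $\mathcal H^\circ=f(\mathcal M^\circ)$.*

1. *The set $\mathcal H^\circ$ is a smooth embedded submanifold of $P_V$ of dimension (4.1), and $\widehat\phi\colon\mathcal M^\circ/\mathcal G\to\mathcal H^\circ$ is a diffeomorphism.*
2. *Every representation in $M$ of a tensor in $\mathcal H^\circ$ belongs to $\mathcal M^\circ$. In particular, it is unique up to $\mathcal G$.*
3. *The set $\mathcal H^\circ$ is open and dense in the closure $\overline{f(M)}$.*

*If $\kappa\ge4$, or more generally if all cones are convex, then $\mathcal M^\circ=\mathcal M$, and (1)–(3) hold for the whole set $\mathcal H=f(\mathcal M)$.*

*Proof* By Lemma 4.3 and the continuity of $\pi$, the inverse of $\widehat\phi$ is continuous on $\mathcal H^\circ$. Together with Theorem 4.2 this proves (1).

For (2), apply Lemma 4.3 to a constant sequence $y$. Then $yg_n$ lies in the open invariant set $\mathcal M^\circ$ for large $n$, and hence so does $y$. Uniqueness follows from Proposition 3.8.

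For (3), let $\mathcal N\subseteq\mathcal M^\circ$ be a compact neighborhood of $x\in\mathcal M^\circ$. There is an open neighborhood $\Omega$ of $f(x)$ with $f(M)\cap\Omega\subseteq f(\mathcal N)$. Otherwise there would be $f(y_n)\to f(x)$ with $f(y_n)\notin f(\mathcal N)$, contradicting Lemma 4.3. Since $f(\mathcal N)$ is closed,
$$\overline{f(M)}\cap\Omega\subseteq f(\mathcal N)\subseteq\mathcal H^\circ.$$
Density follows from that of $\mathcal M^\circ$ in $M$.

The last assertion follows from Lemma 3.4(3) and the observation preceding Lemma 4.3. □

## 5 Optimality of the thresholds

We first show that three corners are needed for uniqueness.

**Proposition 5.1** *Let $\kappa\le2$, let all $k_e=k\ge2$, and let $n_v\ge k^{|E_v|}$ for all $v$. Then $\widehat\phi$ is not injective on $\mathcal M/\mathcal G$.*

*Proof* Take a cycle with at most two corners, and distinct vertices $u,w$ on it that include all its corners. At every other vertex $v$ of the cycle, let $A_v$ be the tensor product of the identity matrix between the two cycle edges with an injective map from the remaining bond modes to $P_v$. A gate at $v$ contains at most one cycle edge, so it is free. Choose all other cores injective. This defines $x\in\mathcal M$.

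In the contraction, the two cycle edges at $u$ are identified with the two at $w$. For $S\in\mathrm{GL}(\mathbb R^k\otimes\mathbb R^k)$, compose $A_u$ with $S$ and $A_w$ with $S^{-\mathsf T}$ in these modes. The new network lies in $\mathcal M$ and represents the same tensor. Since $A_u$ is injective, it can lie in the orbit of $x$ only if $S$ is a Kronecker product of two $k\times k$ matrices. For $k\ge2$, not every $S$ has this form. □

The second example uses two different routings of the same connections. It was suggested by the rerouting obstructions for systems of shortest paths in [4].

**Proposition 5.2** *There are a graph with gates and a format such that $\kappa=3$ and the injective immersion $\widehat\phi$ is not an embedding.*

*Proof* Consider the square lattice on the torus $\mathbb Z_4\times\mathbb Z_4$, with its squares colored as a chessboard. The vertices of $\Gamma$ are the 16 lattice points and the 16 squares. Each square is joined to its four lattice points. The gates are as follows.

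- A lattice point has a single gate.
- A black square has two gates, leading to its left and to its right pair of points.
- A white square has two gates, leading to its upper and to its lower pair of points.

Every lattice point on a cycle is a corner. A cycle with only two lattice points passes through two squares with a common side. These squares have different colors, and that side is a gate of exactly one of them. Such a cycle has three corners, so $\kappa=3$.

Let all $k_e=k\ge2$, and let squares have no spatial mode. For a lattice point $\ell$, let $P_\ell$ be the tensor product of four copies of $\mathbb R^k$, indexed by the lattice edges at $\ell$.

Define $x$ as follows. The core of a black square is the product of two identity matrices, one along each horizontal side. The core of a white square is the analogous product along its vertical sides. Each lattice edge is then supplied by exactly one square. The core $A_\ell(x)$ is the permutation of tensor factors that sends the mode of each adjacent square to the mode of the lattice edge it supplies. All gates are free, so $x\in\mathcal M$.

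Define $y\in M$ in the same way, with horizontal and vertical interchanged. Both $f(x)$ and $f(y)$ equal the tensor product of identity matrices over all lattice edges. The matrix $\Pi=A_\ell(y)^{-1}A_\ell(x)$ permutes the four factors cyclically. It is not a Kronecker product of four $k\times k$ matrices, because conjugation by $\Pi$ moves the matrix algebra of one factor to that of another.

By density, choose $y_n\in\mathcal M$ with $y_n\to y$. Then $f(y_n)\to f(x)$. If $\widehat\phi$ were an embedding, the bundle charts would give $y_ng_n\to x$ for some $g_n$. At $\ell$ this means $A_\ell(y_n)S_n\to A_\ell(x)$ with Kronecker products $S_n$. Hence $S_n\to\Pi$. This is impossible, since the set of Kronecker products is closed. □

## 6 Applications

### 6.1 Trees and hierarchical rank

Let $\Gamma$ be a dimension tree with singleton gates, and let $n_v=1$ at the inner nodes. Then $\mathcal M$ is the parameter space of [13], the group $Z$ is trivial and $\kappa=\infty$. By [13, Theorem 3.7], $\mathcal H$ is the set of tensors of fixed HT rank. Thus Theorem 4.4 contains [13, Theorem 4.11].

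With singleton gates no cycle has a corner. By Proposition 5.1, trees are therefore the only graphs on which full rank in each separate bond mode suffices for all formats.

Hierarchical ranks also lead to gates on graphs with cycles. Place the vertices of $\Gamma$ on the nodes of a tree $T$, with adjacent vertices on different nodes. Group the edges at $v$ according to the first edge of $T$ on the route to their other endpoint. Call $S\subseteq V$ a *side* if it consists of the vertices on one side of an edge of $T$.

**Proposition 6.1** *For these gates, $x\in\mathcal M$ if and only if $\operatorname{rank}X^{(S)}=k_{\partial S}$ for every side $S$.*

*Proof* A straight walk is routed through $T$ without backtracking. It therefore visits no vertex twice, and every side is convex. If $x\in\mathcal M$, Proposition 3.3 and (2.1) give the stated ranks. Conversely, these ranks make every side injective. Each gate at $v$ equals $E_v\cap\partial S$ for a side $S\ni v$, so it is free by Lemma 2.1(2). □

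Hence networks of maximal hierarchical rank are essentially unique in all formats exactly when $\kappa\ge3$.

### 6.2 Directed networks

Orient $\Gamma$, and take the incoming and the outgoing edges at each vertex as its gates, omitting empty ones.

**Corollary 6.2** *For these gates, $\widehat\phi$ is an embedding for all formats with $\mathcal M\neq\emptyset$ if and only if there is at most one directed walk from any vertex to any vertex, counting walks of length zero.*

*Proof* The corners of a cycle are its sources and sinks, so their number is even. A cycle without corners is directed, and a cycle with two corners consists of two directed paths with the same ends. Together with Lemma 3.2, this shows that the stated condition is equivalent to $\kappa\ge4$, and that its failure gives $\kappa\le2$. Apply Theorem 4.4 and Proposition 5.1. □

An example is the butterfly with $L\ge2$ layers. Its vertices are the pairs $(l,b)$ with $1\le l\le L$ and $b\in\{0,1\}^{L-1}$. There is an edge from $(l,b)$ to $(l+1,b')$ whenever $b$ and $b'$ agree outside position $l$. Directed paths are determined by their ends.

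Let all $k_e=k$, let $n_v=k^2$ in the first and last layer, and let $n_v=1$ elsewhere. Every core is a $k^2\times k^2$ matrix, and $\mathcal M$ consists of the networks in which all these matrices are invertible. Their contractions form an embedded submanifold of dimension
$$L2^{L-1}(k^4-1)-(L-1)2^L(k^2-1)+1.$$
No genericity beyond invertibility is needed.

### 6.3 Networks with few injective cores

Give the vertices in a set $V_0\subseteq V$ one gate each, and all other vertices singleton gates. The cores in $V_0$ are then injective, while the others need only have full rank in each bond mode. The corners of a cycle are its vertices in $V_0$. So Theorem 4.4 applies to all of $\mathcal H$ whenever $V_0$ meets every cycle at least four times.

For a tensor ring, $|V_0|\ge3$ is enough. Every cone is then an arc containing exactly one vertex of $V_0$. A path that leaves the cone and returns passes through another vertex of $V_0$, and so is not straight. Hence all cones are convex.

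Tensor rings with three injective cores, and full rank in both bond modes of the other cores, thus form an embedded quotient manifold. This weakens the hypothesis of [6], where all cores are injective, and strengthens its conclusion. By Proposition 5.1, two injective cores do not suffice in general.

### 6.4 Best approximation

Although $f(M)$ need not be closed, approximation in it is well posed near $\mathcal H^\circ$.

**Corollary 6.3** *Let $\kappa\ge3$ and $\mathbf X\in\mathcal H^\circ$. Every tensor $\mathbf Y$ sufficiently close to $\mathbf X$ has a unique best approximation in $f(M)$ in the Frobenius norm. It lies in $\mathcal H^\circ$ and depends smoothly on $\mathbf Y$.*

*Proof* Nearest points to $\mathbf Y$ in $\overline{f(M)}$ exist and lie within $2\|\mathbf Y-\mathbf X\|_{\mathrm F}$ of $\mathbf X$. By Theorem 4.4(3), they belong to $\mathcal H^\circ$ when $\mathbf Y$ is close to $\mathbf X$. Since $\mathcal H^\circ$ is embedded, the tubular neighborhood theorem gives uniqueness and smoothness. □
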